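# The Price of Hidden State in Conservative Bayesian Software Reliability Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salako and Zhao showed that, for an assessor who doubts that software tests are independent, prolonged failure-free testing drives conservative confidence in a bound on the probability of failure on demand (*pfd*) to zero. We ask how much hidden state the software must be suspected of having before this assessor actually expects it to fail. Let the prior probability of a *pfd* below $x$ be of order $x^\alpha$, and let outcomes come from any stationary Markov model with at most $d$ success states. We determine the worst-case posterior probability of failure on the demand following $n$ successes, up to constant factors, for all $d\ge n^\varepsilon$ and for bounded $d$. For arbitrary $d=d(n)$, this probability tends to zero if and only if $n-\lfloor\alpha\rfloor d\gg n^{\alpha-\lfloor\alpha\rfloor}$. We also determine exactly when it tends to one. The proof rests on a quantitative pumping inequality for finite Markov chains.

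## 1 Introduction

Suppose that an on-demand system has passed $n$ operational tests in a row, and an assessor must decide whether to trust it with demand $n+1$. The assessor has a prior distribution for the *pfd*. They think the outcomes are probably independent and identically distributed (i.i.d.), but they are not sure.

Salako and Zhao [1] formalise such doubts using *conservative Bayesian inference* (CBI) and Klotz's two-state Markov model [2]. They find that any prior probability of positive correlation eventually destroys confidence in a *pfd* bound. An assessor who also doubts the Klotz model is advised to enlarge it, a little at a time. They note that the model omits periodic behaviour, and that other reliability measures might respond differently to doubt.

This raises a question about the whole sequence of enlargements: *how many states must be added before a clean test record stops predicting success?* Twenty bits of counters that persist between demands already allow a million states, so the number of states can be comparable with the number of tests. Our contributions are:

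1. the order of the conservative probability of failure on the next demand, as a function of the numbers of tests and states (Section 5);
2. necessary and sufficient conditions for this probability to tend to zero, and to tend to one (Section 5);
3. a pumping inequality for runs of successes, requiring neither reversibility nor mixing (Section 5.1 and Appendices A–C).

Sections 2 and 3 give background, and Section 4 defines the model. The results of Section 5 are applied in Section 6 and discussed in Section 7. Section 8 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Conservative Predictions

Conservative predictions for i.i.d. demands were developed by Bishop *et al.* [3], Strigini and Povyakalo [4], and Salako and Muhammad [5]. Dependent tests are treated in [1] and [6], which bound the *pfd*.

Closest to our objective, Muhammad and Salako [7] obtain conservative next-demand predictions for two-state chains, with constant or time-varying transition probabilities. With time-varying probabilities, some beliefs permit certain failure after a clean record. Our processes are all stationary, and our subject is the dependence on the number of states.

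### 2.2 Hidden Markov Models

Aghazadeh Chakherlou *et al.* [8] assess reliability using hidden Markov models with fully specified priors. Han, Jiang and Wu [9] determine minimax prediction rates for hidden Markov and renewal processes. Their loss is averaged over histories, so it does not determine the prediction after a particular unlikely history.

### 2.3 Hitting Times

Norris, Peres and Zhai [10] bound the probability that a $d$-state chain first hits a given state at time $n$. Their bounds are $d/n$ in general, $\sqrt{2d}/n$ for reversible chains when $n\ge4d+4$, and $1/n$ from a stationary start. In our problem these give only $O(n^{\alpha-1})$, which is vacuous for $\alpha\ge1$. We need to compare the probability of failing at a given time with that of surviving beyond it.

We borrow several ideas. Loop erasure is applied to hitting times in [10]. Our lower bounds adapt two examples there: a cycle due to Kozma and Zeitouni, and a pure-birth chain. The latter is the discrete analogue of the Erlang law, shown by Aldous and Shepp [11] to be the least variable phase-type law. We also use pumping of finite automata [12], the "new worse than used" property of geometric sums [13], and the compound Poisson Stein identity [14].

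## 3 Review: Conservative Bayesian Assessment

Let $T_i=1$ if demand $i$ fails, and $T_i=0$ otherwise. For a stationary process, write

$$x=P(T_1=1),\qquad \lambda=P(T_2=1\mid T_1=1),$$

$$u_n=P(T_1=\dots=T_n=0),\qquad a_n=u_n-u_{n+1}.$$

The Klotz model is the two-state Markov chain with parameters $x$ and $\lambda$. In it, a success is followed by a failure with probability $(1-\lambda)x/(1-x)$.

A prior over processes makes $x$ and $\lambda$ into random variables $X$ and $\Lambda$. After $n$ successes, the posterior odds on failure at the next demand are

$$\mathbb E[a_n]\,/\,\mathbb E[u_{n+1}],\tag{1}$$

where $\mathbb E$ is prior expectation. CBI reports the worst value over all priors consistent with the assessor's stated *prior knowledge* (PK).

## 4 A Statistical Model with Hidden States

A *$d$-state model* is a stationary Markov chain on a finite set of states, each labelled "success" or "failure", with at most $d$ success states. The assessor sees only the labels.

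The Klotz model has $d=1$. A stationary hidden Markov model with $d$ latent states and random outcomes is also a $d$-state model: take the state to be the pair (latent state, outcome). States may describe the environment as well as the software.

## 5 Conservative Next-Demand Bounds

We keep the beliefs about $X$ and $\Lambda$ used in [1], adding a condition on the prior near zero.

**Prior Knowledge 1** (the *pfd*). $X$ has a given density. Its distribution function satisfies $c_0x^\alpha\le F(x)\le C_0x^\alpha$ on $(0,1]$, for some $\alpha,c_0,C_0>0$.

Every $\mathrm{Beta}(\alpha,\beta)$ prior qualifies.

**Prior Knowledge 2** (doubts about independence). $P(\Lambda<X)=\phi_1$ and $P(\Lambda>X)=\phi_2>0$. With the remaining probability, the outcomes are i.i.d.

**Prior Knowledge 3** (hidden state). The process is a $d$-state model.

Define the *conservative risk*

$$R_d(n)=\sup P(T_{n+1}=1\mid T_1=\dots=T_n=0),$$

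where the supremum is over priors satisfying PKs 1–3. It is nondecreasing in $d$.

Write $n=qd+k$, with integers $q\ge0$ and $1\le k\le d$. For $h>0$, set

$$\Gamma_0(h)=(1+dh)^q(1+kh),$$

$$\Gamma_j(h)=(nh)^j e^{h^2\sigma_j^2},\qquad \sigma_j^2=\frac{n(n-jd)}{d}\qquad(1\le j\le q).$$

Let $\Gamma=\min_{0\le j\le q}\Gamma_j$. This function is continuous and strictly increasing. For $n\ge2$, let $h_*$ be the unique solution of

$$\Gamma(h_*)=n^\alpha .$$

The symbol $\asymp$ means equality up to positive constant factors for all large $n$. In the theorem, constants depend only on $F$, $\phi_2$ and $\varepsilon$.

**Theorem.** *(a) For every $\varepsilon>0$, uniformly over $d\ge n^\varepsilon$,*

$$R_d(n)\asymp\min\{1,h_*\}.$$

*(b) For all large $n$ and all $d$,*

$$c\,\frac{\log n}{n}\le R_d(n)\le C\min\Big\{\frac{d\log n}{n},\ n^{\alpha-1}\Big\}.$$

By (b), the risk has order $\log n/n$ for bounded $d$. So in the Klotz model, where confidence in the *pfd* collapses, prediction loses only a logarithmic factor against the i.i.d. rate $1/n$. With more states, the outcome depends on how $n^qk$ compares with $n^\alpha$.

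**Corollary 1** (thresholds). *For any sequence $d=d(n)$,*

$$R_d(n)\to0\iff \frac{n^qk}{n^\alpha}\to\infty\iff\frac{n-\lfloor\alpha\rfloor d}{n^{\alpha-\lfloor\alpha\rfloor}}\to+\infty,$$

$$R_d(n)\to1\iff \frac{n^qk}{n^\alpha}\to0 .$$

**Corollary 2** (rates).

1. *If $\alpha>\frac12$ and $n^\varepsilon\le d<n/\lceil2\alpha\rceil$, then $R_d(n)\asymp\sqrt{d\log n}\,/\,n$.*
2. *Suppose $\alpha>\frac12$ and $d/n\to\zeta\in(0,\infty)$, where $1/\zeta$ is not an integer. With $m=\lceil1/\zeta\rceil$,*
$$R_d(n)\asymp\min\Big\{1,\ n^{\alpha/m-1}+\sqrt{(\log n)/n}\Big\}.$$
3. *If $\alpha\le\frac12$ and $d\ge n^{2\alpha}$, then $R_d(n)\asymp n^{\alpha-1}$.*
4. *If $d=n^{o(1)}$, then $R_d(n)=n^{-1+o(1)}$.*

### 5.1 Why Long Runs Cannot End on Cue

A run of more than $d$ successes must revisit a state. The resulting loop could have been traversed again, making the run longer. The following inequality quantifies this, and involves no prior.

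**Pumping inequality.** *For each integer $J\ge1$ there are constants $C$ and $c\in(0,1]$, depending only on $J$, such that every $d$-state model satisfies*

$$a_n\le Ch\Big(u_{n+1}+\frac1{\Gamma(ch)}+\frac1{(nh)^J}\Big)\qquad\text{for } n>d,\quad \tfrac1n\le h\le1 .\tag{2}$$

### 5.2 Conservative Beliefs

Two kinds of belief attain the theorem's rate. In both, the software moves around a cycle of success states and usually fails at the end of a lap.

In the first, the cycle advances on every demand. Surviving the tests requires $q$ lucky escapes, and the next opportunity to fail comes at demand $n+1$. This gives $\Gamma_0$.

In the second, the cycle advances at random times, so that $j$ laps can be stretched to cover the tests. Fewer escapes are needed, but the timing of the failure is less precise. This gives $\Gamma_j$.

Part (a) says that, in its range, no other transition structure is worse by more than a constant factor.

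## 6 Results: Assessment Using the Theorem

The three Beta priors used in [1] all have mean about $10^{-4}$. With $d\ge n$, they give three different limiting predictions.

**Table 1.** Order of the conservative risk. "Constant" means bounded away from both 0 and 1. Values of $d$ are rounded.

| Model | Beta(0.1, 1000) | Beta(1, 10000) | Beta(2, 20000) |
|---|---|---|---|
| i.i.d., no doubts | $1/n$ | $1/n$ | $1/n$ |
| bounded $d$ | $(\log n)/n$ | $(\log n)/n$ | $(\log n)/n$ |
| $d=\sqrt n$ | $n^{-0.9}$ | $n^{-3/4}\sqrt{\log n}$ | $n^{-3/4}\sqrt{\log n}$ |
| $d=0.4n$ | $n^{-0.9}$ | $\sqrt{(\log n)/n}$ | $n^{-1/3}$ |
| $d=0.6n$ | $n^{-0.9}$ | $\sqrt{(\log n)/n}$ | constant |
| $d\ge n$ | $n^{-0.9}$ | constant | tends to 1 |

For the risk to vanish, the first assessor needs no bound on the number of states. The second needs exactly $n-d\to\infty$, and the third needs exactly $n-2d\to\infty$.

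The effect is visible at finite $n$. Take the third prior, with $\phi_1=\phi_2=0.05$ and $n=d=10^6$. The i.i.d. prediction is $2/1020002\approx1.96\times10^{-6}$.

Now assign the mass $\phi_2$ to processes with $x\in[10^{-4},10^{-3}]$ whose success runs have length exactly $n$. (Appendix D shows how to match the *pfd*.) These have $a_n=(1-x)/n$ and $u_{n+1}=0$. Use Klotz models with $\lambda\le x$ elsewhere. Then

$$\mathbb E[a_n]\ge4.99\times10^{-8},\qquad \mathbb E[u_{n+1}]\le\mathbb E(1-X)^{n+1}\le3.85\times10^{-4}.$$

Hence $R_d(n)\ge1.29\times10^{-4}$. After a million successes, the conservative risk exceeds the risk before testing began.

## 7 Discussion

### 7.1 Enlarging the Model Incrementally

Low sensitivity to one enlargement of the model need not carry over to the next. Within the range of Corollary 2(1), doubling $d$ changes the risk by a bounded factor. Yet for $\alpha=2$, moving from $0.4n$ to $0.6n$ states turns a vanishing risk into a constant one. An assessor with $\alpha\ge1$ therefore needs evidence bounding the amount of persistent state, or other evidence that excludes long cycles.

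### 7.2 Limitations and Future Work

When $d$ is unbounded but grows more slowly than every power of $n$, we determine the exponent of the risk but not its exact order. We conjecture that part (a) holds there too.

The constants in (2) are not optimised for numerical certification. As in [1], the worst-case prior depends on $n$, so no single prior is claimed to attain these risks for every $n$. Observed failures and non-stationary behaviour are not covered.

## 8 Conclusions

Losing confidence in a *pfd* bound does not, by itself, make a skeptical assessor expect failure. That takes a number of hidden states proportional to the number of tests, together with a prior that makes very small *pfd*s sufficiently implausible. The conservative risk vanishes exactly when the number of tests exceeds $\lfloor\alpha\rfloor$ times the number of success states by a margin much larger than $n^{\alpha-\lfloor\alpha\rfloor}$.

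## Appendix A: Runs of Successes

For a measure $W$, we write $W[Z]$ for the integral of $Z$.

Fix a $d$-state model. Let $A$ be its transition matrix restricted to success states. Let $\nu(v)$ be the probability that $T_0=1$ and the state at time 1 is the success state $v$. A *run* is a sequence $(v_1,\dots,v_L)$ of success states, with weight

$$W(v_1,\dots,v_L)=\nu(v_1)\prod_{i<L}A(v_i,v_{i+1})\,\Big(1-\sum_wA(v_L,w)\Big).$$

By stationarity, $a_t=P(T_0=1,T_1=\dots=T_t=0)$. These numbers are nonincreasing and sum to at most 1, so $a_t=W(L\ge t)$. Consequently

$$W[L]\le1,\qquad W[(L-n)_+]=\sum_{t>n}a_t\le u_{n+1},\qquad a_n\le 1/n .\tag{3}$$

Discard states that lie on no run of positive weight. Failure is reachable from every remaining state, so $A$ has spectral radius less than 1.

**Heavy states.** Split a run that visits $v$ at its first and last visits to $v$. The weight factorises. Given the two outer parts, the middle part consists of a geometric number (possibly zero) of i.i.d. first-return excursions from $v$. Let $Z_v$ be its number of steps, and put $r_v=EZ_v$. For every real $y$,

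$$E(Z_v-y)_+\ge r_v\,P(Z_v\ge y).\tag{4}$$

Indeed, once the completed excursions first total at least $y$, the remaining excursions form a fresh copy of $Z_v$.

Given $0<h\le1$, call $v$ *heavy* if $r_v\ge1/h$. Classify runs that visit a heavy state by the first such state they visit. This restricts only the part before the first visit, so (4) applies within each class. Summing over classes and using (3) gives

$$a_n\le h\,u_{n+1}+W'(L\ge n),\tag{5}$$

where $W'$ is $W$ restricted to runs that avoid heavy states.

The measure $W'$ has the same product form as $W$, with a principal submatrix $A'$ of $A$. If $\rho_v(s)$ is the total weight of excursions of length $s$, then

$$r_v=\frac{\sum_s s\rho_v(s)}{1-\sum_s\rho_v(s)}.$$

This expression is increasing in the weights, so the corresponding means under $W'$ satisfy $r'_v<1/h$.

**A first consequence.** Under $A'$, the expected number of visits to $v$ from any starting state is at most $1+r'_v\le2/h$. The vector $G=\sum_{i\ge0}A'^{\,i}\mathbf 1$ therefore has entries in $[1,2d/h]$. Also

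$$A'G=G-\mathbf 1\le\Big(1-\frac h{2d}\Big)G,\qquad \nu G\le\sum_ta_t\le1 .$$

Since $W'(L\ge n)\le\nu A'^{\,n-1}G$, inequality (5) gives

$$a_n\le h\,u_{n+1}+e^{-(n-1)h/(2d)}.\tag{6}$$

## Appendix B: Overshoots of Compound Poisson Sums

**Lemma 1.** *Let $Y=\sum_{1\le s\le g}sN_s$, where the $N_s$ are independent Poisson variables with means $\kappa_s$. Suppose $\sum_{s\le t}s\kappa_s\le Dt$ for all $t>0$. Let $h,y>0$, and let $i\ge1$ be an integer with $(i-1)g\le y/8$. Then*

$$P(Y\ge y)\le9h\,E(Y-y)_++e^{\,1-ch^2\max\{y,\;y^2/D\}}+C_i(hy)^{-i},\tag{7}$$

*where $c>0$ is absolute and $C_i$ depends only on $i$.*

*Proof.* We may assume $hy\ge1$. Write $Y=U+V$, where $U$ collects the jumps of size at most $1/h$. Fix $z\ge y/4$.

*Small jumps.* Let $U$ have mean $m$ and variance $\sigma^2$. If $m\le z/2$, then $Ee^{hU}\le e^{(e-1)hm}$ gives

$$P(U\ge z)\le e^{-hz/8}\le C_i(hy)^{-i}.$$

Suppose instead that $m>z/2$. Jumps of size at most $m/(2D)$ contribute at most $m/2$ to the mean, so $\sigma^2\ge m^2/(4D)$. All jumps are at least 1, so also $\sigma^2\ge m$. Hence

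$$\sigma^2\ge c\max\{y,y^2/D\}.$$

The bound $P(U\ge z)\le e^{1-h^2\sigma^2/4}$ is trivial if $h\sigma<1$. It also holds if $z-m>h\sigma^2$, because $Ee^{h(U-m)/2}\le e^{h^2\sigma^2/4}$.

In the remaining case, $h\sigma\ge1$ and $z-m\le h\sigma^2$. Put $\varphi(u)=\min\{(u-z)_+,2/h\}$. The Poisson identity $E[N_s\varphi(U)]=\kappa_sE\varphi(U+s)$ gives

$$E[(U-m)\varphi(U)]=\sum_{s\le1/h}s\kappa_s\,E[\varphi(U+s)-\varphi(U)]\ge\sigma^2P(z\le U\le z+1/h).$$

Writing $U-m=(z-m)+(U-z)$, the left side is at most

$$(h\sigma^2+2/h)\,E(U-z)_+\le3h\sigma^2E(U-z)_+ .$$

Adding Markov's inequality for the event $U>z+1/h$ gives $P(U\ge z)\le4hE(U-z)_+$.

*Large jumps.* Let $N$ be the number of jumps in $V$. Put $M=hEV$, so that $M\ge EN$. Given $N$, the jumps are i.i.d. Adding one jump shows that

$$E[(V-z)_+;\,N=r+1]\ge\frac{EV}{r+1}\,P(V\ge z,\,N=r).$$

Therefore $P(V\ge z,\,N+1\le3M)\le3hE(V-z)_+$.

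Let $\widetilde V$ be obtained from $V$ by multiplying all Poisson means by $e$. Then

$$P(V\ge z,\,N+1>3M)\le e^{1-3M}E[e^N;V\ge z]\le e^{1-M}P(\widetilde V\ge z).$$

Consider the sum, over ordered $i$-tuples of distinct jumps of $\widetilde V$, of the product of their sizes. Its expectation is $(E\widetilde V)^i=(eM/h)^i$. On $\{\widetilde V\ge z\}$, it is at least $\prod_{l=0}^{i-1}(z-lg)\ge(z/2)^i$. The last display is thus at most

$$e^{1-M}\Big(\frac{2eM}{hz}\Big)^i\le C_i(hy)^{-i}.$$

*Combining the bounds.* If $Y\ge y$, then at least one of the following holds:

- $V\le3y/4$ and $U\ge y-V$;
- $U\le3y/4$ and $V\ge y-U$;
- $Y>3y/2$.

In the first case, condition on $V$ and take $z=y-V$. In the second, condition on $U$ and take $z=y-U$. The third has probability at most $2hE(Y-y)_+$. Adding the three bounds gives (7). ∎

## Appendix C: Proof of the Pumping Inequality

Constants here depend only on $J$. Put $K=256J^2$ and $g=4n/K$. If $n<2K$, the last term of (2) suffices, so assume $n\ge2K$.

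**Step 1: cutting runs.** A *cut run* is a run divided into $K$ nonempty consecutive pieces. Give each cut run the weight

$$Q=n^{-(K-1)}e^{-L/n}\,W' .$$

A run has at most $L^{K-1}$ cuttings. Since $t^pe^{-t}$ is bounded on $t\ge0$ for each $p\ge0$, (3) gives

$$Q[1]\le C\,W[L/n]\le C/n,\qquad Q[(L-n)_+]\le Cu_{n+1}.\tag{8}$$

Call a cutting *good* if every piece has length at most $g$. When $n\le L\le2n$, placing each $i$th cut at distance less than $L/(2K)$ from $iL/K$ gives at least $(n/2K)^{K-1}$ good cuttings. Also $W(L>2n)\le u_{n+1}/n\le hu_{n+1}$. So (5) gives

$$a_n\le2hu_{n+1}+C\,Q(L\ge n,\ \text{good}).\tag{9}$$

**Step 2: erasing loops.** Let $w_1$ be the first state of a piece. Remove the closed walk from there to the piece's last visit to $w_1$. Let $w_2$ be the next state, and repeat. This is a bijection between pieces and self-avoiding paths $(w_1,\dots,w_m)$ equipped, at each $w_l$, with a closed walk avoiding $w_1,\dots,w_{l-1}$.

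Call the $K$ self-avoiding paths the *skeleton*. Let $S\le Kd$ be their total number of vertices. The weight $Q$ factorises over the closed walks. Thus, given the skeleton, $L=S+Y$, where $Y$ is a sum of $S$ independent closed-walk lengths.

Consider one closed walk. Let $\rho(s)$ be the total weight of its permitted first-return excursions of length $s$, including the factor $e^{-s/n}$. With $\hat\rho(z)=\sum_s\rho(s)z^s$, its length has generating function

$$\frac{1-\hat\rho(1)}{1-\hat\rho(z)}=\exp\sum_s\kappa_s(z^s-1),\qquad\text{where}\quad\sum_s\kappa_sz^s=-\log(1-\hat\rho(z)).$$

The length is therefore compound Poisson. Differentiating gives

$$s\kappa_s=\sum_l l\rho(l)\sum_{p\ge0}\rho^{*p}(s-l).$$

Hence $\sum_{s\le t}s\kappa_s$ is the expected total length of the excursions completed by time $t$, which is at most $t$. Summing over the closed walks, $Y$ satisfies the condition on the means in Lemma 1 with $D=Kd$.

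Enlarge the space so that each closed-walk length is represented as a sum of Poisson jumps. A good cutting has no jump larger than $g$. Conditioning on the absence of such jumps leaves the other Poisson counts unchanged. We may therefore apply Lemma 1 with $y=n-S$. By (8) and (9),

$$a_n\le Chu_{n+1}+C\,Q[\Psi(n-S)].\tag{10}$$

Here $\Psi(y)=1$ for $y\le0$. For $y>0$, $\Psi(y)$ is the minimum of 1 and the sum of the last two terms of (7), for any admissible $i$.

**Step 3: long skeletons are rare.** We claim that

$$Q[(S-jd)_+]\le C(nh)^{-j}\qquad(0\le j<K).\tag{11}$$

Let $m_v$ be the number of pieces that visit $v$. Since $S\le\sum_vm_v$ and there are at most $d$ states,

$$(S-jd)_+\le K\sum_v\mathbf 1\{m_v\ge j+1\}.$$

If $m_v\ge j+1$, then at least $j$ distinct excursions from $v$ contain a cut. Let $\Pi_j$ be the $j$th elementary symmetric polynomial in the lengths of the run's excursions from $v$. The run has at most $\Pi_jL^{K-1-j}$ such cuttings, so

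$$Q(m_v\ge j+1)\le Cn^{-j}\,W'[\Pi_j;\ \text{the run visits }v].$$

A geometric variable $N$ on $\{0,1,\dots\}$ satisfies $E\binom Nj=(EN)^j$. Thus, given a visit to $v$, the mean of $\Pi_j$ is $(r'_v)^j\le h^{-j}$. Finally,

$$\sum_vW'(\text{the run visits }v)\le W[L]\le1 .$$

This proves (11).

**Step 4: summing over skeletons.** Skeletons with $S\le n-n/(8J)$ admit $i=J$, by the choice of $K$. By (8) and $\sigma_1^2\le n^2/d$, their contribution to (10) is at most

$$\frac Cn\Big(e^{-ch^2\sigma_1^2}+(nh)^{-J}\Big).\tag{12}$$

Now consider the skeletons with $S>n-n/(8J)$.

*Case 1: $d\le n/(4J)$.* Here $S-Jd\ge n/2$. By (11), their total weight is at most $Cn^{-1}(nh)^{-J}$.

*Case 2: $d>n/(4J)$.* Here $1\le q<4J$ and $S-(q-1)d>d/2$. By (11) with $j=q-1$, their total weight is at most $Ch(nh)^{-q}$. We divide them into two groups.

- Those with $S\le n-k/2$ satisfy $\Psi(n-S)\le Ce^{-ch^2k}+C/(1+kh)$, using $i=1$ and $\Psi\le1$.
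- The others have $S-qd>k/2$. By (11) with $j=q$, their weight is also at most $Ck^{-1}(nh)^{-q}$. It is therefore at most $Ch(nh)^{-q}/(1+kh)$.

Since $\sigma_q^2\le4Jk$, the contribution in Case 2 is at most

$$Ch(nh)^{-q}\Big(e^{-ch^2\sigma_q^2}+\frac1{1+kh}\Big).\tag{13}$$

Use $1/n\le h$ and $1+dh\le2nh$. After decreasing $c$, the terms in (12) and (13) are bounded by constant multiples of $h/\Gamma_1(ch)$, $h(nh)^{-J}$, $h/\Gamma_q(ch)$ and $h/\Gamma_0(ch)$, respectively. This proves (2). ∎

## Appendix D: Priors That Attain the Bound

Write $\widetilde R=R_d(n)/(1-R_d(n))$, which is the supremum of (1). Choose $x_0>0$ and a set $I\subset[x_0,1-x_0]$ of prior probability $\phi_2/2$. Fix an integer $k_0>1/x_0$.

**Lemma 2.** *Let $L$ be the length of a run generated by at most $d$ success states, with $k_0\le EL<\infty$. Then*

$$\widetilde R\ge c\,\frac{P(L\ge n)/EL}{n^{-\alpha}+E(L-n)_+/EL}.$$

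*Proof.* For $x\in I$, add one failure state, with self-transition probability

$$\lambda=1-\frac{1-x}{x\,EL}\in(x,1).$$

On leaving it, start a new run. The stationary chain has *pfd* $x$, and runs start at rate $(1-x)/EL$. Hence

$$a_n=\frac{(1-x)P(L\ge n)}{EL},\qquad u_{n+1}=\frac{(1-x)E(L-n)_+}{EL}.$$

Split the complement of $I$ into sets of prior probabilities $\phi_2/2$, $\phi_1$ and $1-\phi_1-\phi_2$. On these, use Klotz models with $\lambda=(1+x)/2$, $\lambda=\max\{0,(2x-1)/x\}$ and $\lambda=x$, respectively. The resulting prior satisfies PKs 1–3.

Each of these Klotz models has $u_{n+1}\le e^{-nx/2}$. Integration by parts and PK1 give $\mathbb Ee^{-nX/2}\le Cn^{-\alpha}$. Now apply (1). ∎

### D.1 The Exact Cycle

Use success states $1,\dots,d$. Enter at state $d-k+1$ and advance on every demand. After state $d$, return to state 1 with probability $\delta=1/(1+dh)$, and otherwise fail. Then

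$$P(L\ge n)=\delta^q,\qquad E(L-n)_+=\delta^q/h,\qquad EL=k+1/h .$$

Provided $k+1/h\ge k_0$, Lemma 2 gives

$$\widetilde R\ge\frac{ch}{1+n^{-\alpha}\Gamma_0(h)}.\tag{14}$$

For bounded $q$ and large $n$, the proviso can be dropped. Indeed, if $k<k_0$ then $q\ge1$, and we can use $(d-k_0,\,k+qk_0)$ in place of $(d,k)$. This preserves $n$, and increases $\Gamma_0(h)$ by at most the factor $1+qk_0$, whatever the value of $h$.

### D.2 The Noisy Cycle

Let $1\le j\le q$, $d\ge k_0$ and $1/n\le h\le jd/n$. We show that

$$\widetilde R\ge\frac{c_j\,h}{1+n^{-\alpha}\Gamma_j(h)}.\tag{15}$$

Put $p_0=jd/n<1$ and $t=h/p_0\le1$. Define $p$ by

$$\frac p{1-p}=(1+t)\frac{p_0}{1-p_0}.$$

Enter the cycle at state 1. On each demand, leave the current state with probability $p$. On leaving state $d$, begin another lap with probability $\delta$, chosen below, and otherwise fail. The duration $\tau_i$ of $i$ laps is a sum of $id$ independent geometric variables of mean $1/p$.

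*The probability of reaching $n$.* Under $p_0$, the variable $Z=\tau_j-n$ has mean zero and variance $v=\sigma_j^2/j\ge1$. Its fourth moment is $3v^2+v+6v^2/(jd)\le10v^2$. The Cauchy–Schwarz and Hölder inequalities give

$$P_{p_0}(Z\ge0)\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac1{40}.$$

The event $\{\tau_j\ge n\}$ depends on $n-1$ Bernoulli trials. For one trial, the likelihood ratio of $p_0$ to $p$ has second moment under $p$ equal to

$$1+\frac{(p-p_0)^2}{p(1-p)}=1+\frac{t^2p_0(1-p_0)}{1+t}.$$

Since $nt^2p_0(1-p_0)=h^2\sigma_j^2/j$, Cauchy–Schwarz gives

$$\pi:=P_p(\tau_j\ge n)\ge40^{-2}e^{-h^2\sigma_j^2/j}.$$

*The overshoot.* Let $B\sim\mathrm{Bin}(n-1,p)$ count the advances in the first $n-1$ trials, so that $\{\tau_i\ge n\}=\{B<id\}$. For $1\le b\le jd$,

$$\frac{P(B=b-1)}{P(B=b)}=\frac{b(1-p)}{(n-b)p}\le\frac1{1+t}.$$

Thus, for $i\le j$, we have $E[id-B\mid B<id]\le1+1/t\le2/t$. Each remaining advance takes mean time at most $1/p_0$. Hence

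$$E(\tau_i-n)_+\le(2/h)\,P(\tau_i\ge n)\qquad(i\le j).$$

Choose $\delta=\pi/(2nh)\le1/2$. Then $P(L\ge n)\ge\delta^{j-1}\pi/2$. The contribution to $E(L-n)_+$ from runs of more than $j$ laps is at most

$$\sum_{i>j}\delta^{i-1}\,\frac{in}j\le Cn\delta^j\le \frac ChP(L\ge n).$$

Altogether, $E(L-n)_+\le(C/h)P(L\ge n)$. Since $d\le EL\le2n$,

$$\frac{P(L\ge n)}{EL}\ge\frac{\pi^j}{4n(2nh)^{j-1}}\ge\frac{c_jh}{\Gamma_j(h)}.$$

Lemma 2 now gives (15).

## Appendix E: Proofs of the Theorem and Corollaries

By the union bound, every model satisfies $u_{n+1}\ge1-(n+1)x$. Every admissible prior therefore satisfies

$$\mathbb E[u_{n+1}]\ge\tfrac12F\big(\tfrac1{2(n+1)}\big)\ge cn^{-\alpha}.\tag{16}$$

Note also that $R_d(n)\asymp\min\{1,\widetilde R\}$.

**Proof of Theorem (b).** The bound $Cn^{\alpha-1}$ follows from (3) and (16).

Next put $h=2(\alpha+1)d\log n/(n-1)$. If $h\le1$, then (6) and (16) give $\widetilde R\le h+C/n$. If $h>1$, the bound $Cd\log n/n$ is trivial.

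For the lower bound, use (14) with $h=\alpha\log n/n$, noting that $\Gamma_0(h)\le e^{nh}=n^\alpha$. ∎

**Proof of Theorem (a).** *Upper bound.* If $q=0$, then $h_*=(n^\alpha-1)/n$, and (b) applies. Otherwise put $\gamma=\frac12\min\{\alpha,\varepsilon\}$. For large $n$,

$$\Gamma_1(n^{\gamma-1})\le en^\gamma\le n^\alpha,$$

so $nh_*\ge n^\gamma$. Take $J=\lceil\alpha/\gamma\rceil$, with the corresponding $c$ in (2). If $h_*>c$, the bound is trivial. Otherwise (2), with $h=h_*/c$, gives

$$a_n\le Ch_*(u_{n+1}+n^{-\alpha}).$$

Taking prior expectations and using (16) yields $\widetilde R\le Ch_*$.

*Lower bound.* Choose $j$ with $\Gamma_j(h_*)=n^\alpha$. If $j=0$, apply (14) with $h=\min\{h_*,1/k_0\}$.

If $j\ge1$, then $nh_*\ge n^\gamma$ forces $j\le\alpha/\gamma$. Apply (15) with $h=\min\{h_*,jd/n\}$. It remains to check that $h\ge\frac12\min\{1,h_*\}$. This is clear if $jd\ge n/2$. Otherwise $\sigma_j^2\ge n^2/(2d)$, so for large $n$,

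$$h_*\le\frac{\sqrt{2\alpha d\log n}}n\le\frac dn,$$

and $h=h_*$. ∎

**Proof of Corollary 1.** By passing to subsequences, we may assume that $q$ is constant or tends to infinity, and that $n^{q-\alpha}k\to\ell\in[0,\infty]$.

Suppose $q$ is constant. Then $d\ge n/(q+1)$. For each fixed $h>0$ and large $n$,

$$\Gamma_0(h)\asymp n^qk,\qquad \Gamma_q(h)\ge(nh)^qh^2k\ \ (q\ge1),\qquad \Gamma_j(h)\ge e^{h^2n}\ \ (1\le j<q).$$

So $\Gamma(h)\asymp n^qk$, with constants depending on $h$ and $q$. Four implications follow.

- If $\ell=\infty$, then $h_*\to0$, so $R_d(n)\to0$ by part (a).
- If $\ell<\infty$, then (14) with $h=1/k_0$ keeps $R_d(n)$ away from 0.
- If $\ell=0$, then (14) gives $\liminf\widetilde R\ge ch$ for every fixed $h$, so $R_d(n)\to1$.
- If $\ell>0$, then $a_n\le C(u_{n+1}+n^{-\alpha})$. This follows from (2) with $h=1$ and $J\ge\alpha$, or from (3) when $q=0$. By (16), $R_d(n)$ stays away from 1.

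If $q\to\infty$, then $\ell=\infty$. Compare $d$ with $\lceil n/m\rceil$, for a fixed integer $m>\alpha+1$. Monotonicity in $d$ and the first implication give $R_d(n)\to0$.

Finally, put $a=\lfloor\alpha\rfloor$ and compare the ratios $n^{q-\alpha}k$ and $(n-ad)/n^{\alpha-a}$. They are equal if $q=a$. Both are at most 1 if $q<a$. Both are at least $n^{a+1-\alpha}/(a+1)$ if $q>a$. So one tends to $+\infty$ exactly when the other does. ∎

**Proof of Corollary 2.** (1) Put $h=b\sqrt{d\log n}/n$. Then $\Gamma_1(h)\le b\sqrt{n\log n}\;n^{b^2}$. For small $b$, this is eventually below $n^\alpha$, which gives the lower bound.

We prove the upper bound for every $\alpha>0$, assuming $n^\varepsilon\le d<n/m$ with $m=\max\{2,\lceil2\alpha\rceil\}$. Take $b\ge\max\{1,\sqrt{m\alpha}\}$.

If $j\ge1$ and $jd\le n(1-1/m)$, then $\Gamma_j(h)\ge n^{b^2/m}\ge n^\alpha$. Every other $j\ge1$, and $q$ itself, is at least $\max\{2\alpha,\,n/(2d)\}$. Since $nh\ge1+dh$ for large $n$, these remaining $\Gamma_j(h)$, and $\Gamma_0(h)$, are at least

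$$(1+dh)^{\max\{2\alpha,\;n/(2d)\}}.$$

Put $M=(\log n)^{1/3}$. If $n/d\le M$, then $dh\ge\sqrt n$, so this expression is at least $n^\alpha$. If $n/d>M$, it is at least $(1+nh/M)^{M/2}$, which exceeds every power of $n$ because $nh\ge n^{\varepsilon/2}$. Thus $\Gamma(h)\ge n^\alpha$, and $h_*\le h$.

(2) Here $q=m-1$, $k\asymp n$, and $\sigma_j^2\asymp n$ for $1\le j\le q$. The number $h_*$ is the largest of the roots of $\Gamma_j(h)=n^\alpha$. The root for $j=0$ has order $n^{\alpha/m-1}$. The others are $O(\sqrt{(\log n)/n})$, and the root for $j=1$ has this order, as in (1). If $m=1$, only the first root exists, and it dominates $\sqrt{(\log n)/n}$.

(3) The upper bound is Theorem (b). For the lower bound, $\Gamma(n^{\alpha-1}/e)\le n^\alpha$ for large $n$: use $\Gamma_1$ if $q\ge1$, and $\Gamma_0$ if $q=0$.

(4) The lower bound is Theorem (b). For the upper bound, use monotonicity in $d$ and the upper bound in (1) at $\lceil n^\varepsilon\rceil$ states, for arbitrarily small $\varepsilon$. ∎
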